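# Monotone Individual Fairness with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bechavod (2024). The theorem states that an oracle-efficient online learner, guided by monotone panels of fairness auditors, can guarantee $O(\sqrt T)$ regret and $O(\alpha^{-1}T^{3/4})$ fairness violations using $\tilde O(\alpha^{-2})$ oracle calls per round, where $\alpha$ is the auditors' tolerance. The original proof combines two online algorithms, one for the policy and one for a Lagrange multiplier. We show that a constant multiplier suffices, and obtain both guarantees from one linear inequality. The same inequality also bounds the number of violations by $O(\alpha^{-2}\sqrt T)$. The only result we import is Hoeffding's inequality.

## 1 Introduction

When a predictor decides on loans or admissions, a guarantee about group averages says little to any one applicant. Individual fairness (Dwork et al., 2012) instead limits how differently two similar people may be treated. A measure of similarity is rarely available, so Gillen et al. (2018) proposed learning from an auditor who only points out unfairly treated pairs. Bechavod et al. (2020) removed the parametric assumptions on this auditor, and Bechavod and Roth (2023) replaced the auditor with a voting panel.

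Bechavod (2024) allows the panel to use any monotone rule. Suppose $k$ individuals arrive in each of $T$ rounds, and the hypothesis class $\mathcal H$ has a separating set of size $s$. The main theorem of that paper (Theorem 3.13 of the arXiv version) states that, with high probability and $\tilde O(\alpha^{-2})$ oracle calls per round, a learner obtains

$$
\text{regret } O\big(s^{3/4}k^{11/4}T^{1/2}\log|\mathcal H|\big)
\quad\text{and}\quad
O\big(\alpha^{-1}s^{3/4}k^{7/4}T^{3/4}\log|\mathcal H|\big)\text{ violations}. \tag{$*$}
$$

Its proof first reduces each panel to a pivotal auditor and introduces a proxy for the unfairness loss. It then sets up a regularized Lagrangian game, adds the regret bounds of the two players, and optimizes over a dual comparator. We prove $(*)$ without any of these steps.

### 1.1 Overview of Results

Our learner runs Context-FTPL (Syrgkanis et al., 2016) with learning rate $\eta$, and adds a penalty of fixed weight $\lambda$ whenever a pair is reported. A large penalty worsens the regret bound of Context-FTPL, but *only in rounds with a report*. Such a round adds order $\eta\lambda^2$ to that bound. It also adds at least order $\alpha\lambda$ to the learner's penalty in excess of any fair policy's. When $\lambda$ is a small multiple of $\alpha/\eta$, the second term absorbs the first, and what remains counts the reports.

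Section 2 records the one property of auditing schemes that we need. Section 3 proves $(*)$, with equal or better dependence on every parameter, under the same assumptions and with the same access to the auditors and the oracle. Appendix A reproves the standard bound for Context-FTPL.

Our algorithm is Bechavod's with the multiplier frozen and the noise retuned. Appendix B, which the main proof does not use, applies our argument to the original multiplier update as well. It also shows that the power of $s$ in $(*)$ cannot be obtained without some retuning.

### 1.2 Related Work

The closest work is Bechavod (2024), and we know of no other proof of its theorem. We take from it the model and the idea of auditing a sampled approximation of the policy at a reduced tolerance. The fixed-penalty loss is due to Bechavod et al. (2020), as is the observation that every report contributes a margin to the penalized regret. Their oracle-efficient analysis gives $O(T^{7/9})$ for both objectives. The step we add is to charge the size of the penalty to the reported rounds alone.

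This kind of absorption has precedent in online optimization with long-term constraints. For fixed, known constraints, Yuan and Lamperski (2018) take a multiplier proportional to the current violation divided by the step size, and bound the sum of squared violations by $O(\sqrt T)$. Our multiplier is the analogue with the margin in place of the violation's size, which auditors do not reveal. For adversarial constraints, Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ cumulative violation using an exponential potential. Both of those algorithms observe constraint values and maintain their iterates explicitly.

## 2 Individual Fairness and Monotone Auditing Schemes

Let $\mathcal H$ be a class of at least two functions $\mathcal X\to\{0,1\}$ that includes a constant function. A *policy* $\pi\in\Delta\mathcal H$ is a distribution on $\mathcal H$. Functions of $h$ extend to policies by taking expectations; in particular, $\pi(x)=\mathbb E_{h\sim\pi}h(x)$. The *gap* of $\pi$ on an ordered pair $\rho=(x,x')$ is

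$$g_\rho(\pi)=\pi(x)-\pi(x').$$

**Definition 2.1 (Auditor).** An auditor holds a symmetric function $d:\mathcal X^2\to[0,1]$, unknown to the learner. Given a policy $\pi$ and a tolerance $a\ge0$, the auditor *objects* to $\rho$ if $g_\rho(\pi)-a>d(\rho)$.

**Definition 2.2 (Monotone auditing scheme).** A scheme consists of any number $m$ of auditors and a coordinatewise nondecreasing function $f:\{0,1\}^m\to\{0,1\}$. It *flags* $\rho$ for $(\pi,a)$ if $f$ equals $1$ on the vector of objections. When queried with $(\pi,a)$ on a batch of individuals, it reports an arbitrary flagged pair from the batch, or Null if there is none.

We exclude $f\equiv1$, under which no policy is fair and regret is undefined. (Bechavod treats this rule as a single auditor with $d\equiv0$, a case we do cover.) Thus $f(0,\dots,0)=0$, and a constant classifier is never flagged.

Increasing $g_\rho(\pi)-a$ can only add objections. Hence:

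$$
\text{if $\rho$ is flagged for $(\pi,a)$ and } g_\rho(\pi')-a'\ge g_\rho(\pi)-a,\text{ then $\rho$ is flagged for $(\pi',a')$.} \tag{1}
$$

## 3 Online Learning with Individual Fairness

### 3.1 Online Learning Setting

Fix $0<\epsilon\le\alpha\le1$. In round $t$, the learner deploys a policy $\pi^t$. An adversary, who knows $\pi^t$ and the past, then chooses a batch $\bar x^t\in\mathcal X^k$, labels $\bar y^t\in\{0,1\}^k$, and a monotone scheme $\mathcal S^t$. The learner sees the labeled batch and queries $\mathcal S^t$ once. As in Bechavod's algorithm, the query uses an approximation of $\pi^t$, while both losses are charged to $\pi^t$ itself.

**Definition 3.1 (Losses).** Let $\mathrm{Error}^t(h)=\sum_{i=1}^k\mathbf 1[h(\bar x^{t,i})\ne\bar y^{t,i}]$. Let $\mathrm{Unfair}^t_a(\pi)$ be $1$ if $\mathcal S^t$ flags some pair from $\bar x^t$ for $(\pi,a)$, and $0$ otherwise.

**Definition 3.2 (Regret).** A policy $\pi^*$ is *fair in hindsight* if $\mathrm{Unfair}^t_{\alpha-\epsilon}(\pi^*)=0$ for all $t\le T$. With the supremum taken over these policies,

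$$\mathrm{Regret}_T=\sup_{\pi^*}\sum_{t=1}^T\big(\mathrm{Error}^t(\pi^t)-\mathrm{Error}^t(\pi^*)\big).$$

The benchmark in $(*)$ is the case $\epsilon=\alpha$.

### 3.2 Reduction to Context-FTPL

We make the same two computational assumptions as Bechavod (2024). First, the learner has a *separating set* $Q\subseteq\mathcal X$ of size $s$: any two distinct hypotheses disagree somewhere on $Q$. Second, it has a weighted ERM oracle, which minimizes $\sum_iw_ih(x_i)$ over $\mathcal H$ for given points $x_i$ and real weights $w_i$.

**Definition 3.3 (Context-FTPL).** Given $\eta>0$, put $\omega=\eta/(4s)$. Let $Z(h)=\sum_{q\in Q}z_qh(q)$, where the $z_q$ are independent with density $\frac\omega2e^{-\omega|z|}$. After losses $L^1,\dots,L^{t-1}:\mathcal H\to\mathbb R$, the policy $\pi^t$ is the distribution of

$$\arg\min_{h\in\mathcal H}\Big\{Z(h)+\sum_{\tau<t}L^\tau(h)\Big\}.$$

The minimizer is almost surely unique, because $Q$ is separating.

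> **Algorithm 1: Context-FTPL with a fixed penalty** (parameters $\eta,\lambda,R$)
>
> For $t=1,\dots,T$:
>
> 1. Deploy the policy $\pi^t$ of Definition 3.3. The adversary chooses $\bar x^t,\bar y^t,\mathcal S^t$.
> 2. Draw $R$ independent hypotheses from $\pi^t$, and let $\tilde\pi^t$ be their empirical distribution.
> 3. Query $\mathcal S^t$ on $\bar x^t$ with $(\tilde\pi^t,\alpha-\epsilon/2)$, and receive the report $\rho^t$.
> 4. Set $L^t(h)=\frac1k\mathrm{Error}^t(h)+\lambda g_{\rho^t}(h)$, where $g_{\mathrm{Null}}=0$.

Up to an additive constant, each $L^t$ is a weighted sum of values of $h$. Each draw in step 2 therefore takes one oracle call.

### 3.3 Regret Analysis

Fix $\delta\in(0,1]$, and set

$$
D=6s^{3/2}\log(2|\mathcal H|),\qquad
\eta=\sqrt{D/T},\qquad
\lambda=\frac{\epsilon}{16\eta},\qquad
R=\Big\lceil\frac{32}{\epsilon^2}\log\frac{2kT}{\delta}\Big\rceil.
$$

**Theorem 3.4.** *Algorithm 1 makes $R=\tilde O(\epsilon^{-2})$ oracle calls per round. Against any adaptive adversary, with probability at least $1-\delta$, both of the following hold.*

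1. ***Accuracy:*** $\ \mathrm{Regret}_T\le3k\sqrt{DT}$.
2. ***Fairness:*** $\ \sum_{t=1}^T\mathrm{Unfair}^t_\alpha(\pi^t)\le\min\big\{512\,\epsilon^{-2}\sqrt{DT},\ \ 23\,\epsilon^{-1}D^{1/4}T^{3/4}\big\}$.

**Remark 3.5.** At $\epsilon=\alpha$, the regret is $O(s^{3/4}kT^{1/2}\log^{1/2}|\mathcal H|)$ and the number of violations is $O(\alpha^{-1}s^{3/8}T^{3/4}\log^{1/4}|\mathcal H|)$. This implies $(*)$ for all values of the parameters.

We use two lemmas. The first is the usual guarantee for Context-FTPL (compare Theorem 2 of Syrgkanis et al., 2016), and is proved in Appendix A. Write $\|L\|=\max_h|L(h)|$.

**Lemma 3.6.** *For every $\eta>0$, every sequence $L^1,\dots,L^T$, and every $\pi\in\Delta\mathcal H$,*

$$\sum_{t=1}^T\big(L^t(\pi^t)-L^t(\pi)\big)\le\eta\sum_{t=1}^T\|L^t\|^2+\frac D\eta.$$

This statement is deterministic, since the distribution $\pi^t$ is a function of $L^1,\dots,L^{t-1}$. It therefore applies to the realized losses of any run, and to a comparator chosen afterwards.

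The second lemma concerns the set $V=\{t:\rho^t\ne\mathrm{Null}\}$ of rounds with a report.

**Lemma 3.7.** *With probability at least $1-\delta$:*

*(a) every round with $\mathrm{Unfair}^t_\alpha(\pi^t)=1$ belongs to $V$;*

*(b) $g_{\rho^t}(\pi^t)-g_{\rho^t}(\pi^*)\ge\epsilon/4$ for every $t\in V$ and every $\pi^*$ that is fair in hindsight.*

*Proof.* Condition on everything before step 2 of round $t$. By Hoeffding's inequality, for each $x$ in the batch,

$$\Pr\big[|\tilde\pi^t(x)-\pi^t(x)|>\epsilon/8\big]\le2e^{-R\epsilon^2/32}\le\frac{\delta}{kT}.$$

By a union bound, with probability at least $1-\delta$,

$$|g_\rho(\tilde\pi^t)-g_\rho(\pi^t)|\le\epsilon/4\quad\text{for all $t$ and all pairs $\rho$ from $\bar x^t$.} \tag{2}$$

Assume (2). Then $g_\rho(\tilde\pi^t)-(\alpha-\epsilon/2)\ge g_\rho(\pi^t)-\alpha$, so (1) gives (a).

For (b), the pair $\rho^t$ is flagged for $(\tilde\pi^t,\alpha-\epsilon/2)$ but not for $(\pi^*,\alpha-\epsilon)$. By (1), this forces $g_{\rho^t}(\tilde\pi^t)-g_{\rho^t}(\pi^*)>\epsilon/2$. Now apply (2). ∎

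*Proof of Theorem 3.4.* Work on the event of Lemma 3.7, and let $N=|V|$. By part (a), there are at most $N$ violations.

We have $\|L^t\|^2\le(1+\lambda)^2\le2+2\lambda^2$ for $t\in V$, and $\|L^t\|^2\le1$ otherwise. Apply Lemma 3.6 to the policies that are fair in hindsight, and bound its left side from below using part (b):

$$\frac1k\mathrm{Regret}_T+\frac{\lambda\epsilon}4N\ \le\ 2\eta T+2\eta\lambda^2N+\frac D\eta. \tag{3}$$

Our choice of $\lambda$ makes $2\eta\lambda^2$ exactly half of $\lambda\epsilon/4$. Therefore

$$\frac1k\mathrm{Regret}_T+\frac{\epsilon^2}{128\eta}N\ \le\ 2\eta T+\frac D\eta. \tag{4}$$

The right side equals $3\sqrt{DT}$, so accuracy follows from $N\ge0$.

For fairness, use $\mathrm{Regret}_T\ge-kT$. If $T\ge D$, the right side of (4) is at most $3T$, so

$$N\le128\eta\epsilon^{-2}\cdot4T=512\,\epsilon^{-2}\sqrt{DT}.$$

If $T<D$, the same bound follows from $N\le T$. Finally, $N\le\sqrt{TN}\le23\,\epsilon^{-1}D^{1/4}T^{3/4}$. ∎

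**Remark 3.8.** The trade-off curve of Bechavod (2024) also follows, because (4) holds for any $\eta$ when $\lambda=\epsilon/(16\eta)$. For $0\le b\le1/4$, take $\eta=\sqrt D\,T^{-1/2-2b}$. Then $\mathrm{Regret}_T\le3k\sqrt D\,T^{1/2+2b}$, and

$$N\le128\epsilon^{-2}(\eta T+2\eta^2T+D)\le512\,\epsilon^{-2}D\,T^{1/2-2b}.$$

Hence $N\le\sqrt{TN}\le23\,\epsilon^{-1}\sqrt D\,T^{3/4-b}$.

## 4 Conclusion and Future Directions

The weight given to fairness can be fixed before learning begins, since every report carries a margin that pays for its own penalty. For constant $\epsilon$, this gives $O(\sqrt T)$ regret and $O(\sqrt T)$ violations together. We have not treated Bechavod's separate result on one-sided label feedback. We also leave open whether the factor $\epsilon^{-2}$ in the $\sqrt T$ bound is necessary.

## A Proofs from Section 3

Bechavod (2024) cites the Context-FTPL bound without proof. We include one to be self-contained. The argument follows Kalai and Vempala (2005) and Syrgkanis et al. (2016), and the shift of the noise also appears in Neel et al. (2019).

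*Proof of Lemma 3.6.* Fix the losses and $\pi$. For a noise vector $z$, let $M^t$ be the minimum value in Definition 3.3, and let $h^t$ be the minimizer.

*Looking one round ahead.* We have $L^t(h^{t+1})\le M^{t+1}-M^t$ and $M^{T+1}\le Z(\pi)+\sum_tL^t(\pi)$. Sum over $t$ and take expectations. Since $\mathbb EZ(\pi)=0$,

$$\sum_t\big(L^t(\pi^{t+1})-L^t(\pi)\big)\le-\mathbb EM^1=\mathbb E\max_h\big(-Z(h)\big).$$

Let $\theta=\omega/\sqrt{2s}$. Then $\mathbb Ee^{-\theta z_q}=(1-\frac1{2s})^{-1}$, so $\mathbb Ee^{-\theta Z(h)}\le(1-\frac1{2s})^{-s}\le2$ for every $h$. By Jensen's inequality,

$$\mathbb E\max_h\big(-Z(h)\big)\le\frac1\theta\log\sum_h\mathbb Ee^{-\theta Z(h)}\le\frac{\log(2|\mathcal H|)}\theta\le\frac D\eta.$$

*Stability.* Fix $t$ and $h$, and put $c=2\|L^t\|$. Shift each $z_q$ by $c(1-2h(q))$. For $h'\ne h$, this raises $Z(h')-Z(h)$ by $c$ for each point of $Q$ on which the two disagree, and so by at least $c\ge L^t(h)-L^t(h')$. Thus, if $h$ is the unique minimizer in round $t$ before the shift, it is the unique minimizer in round $t+1$ after it.

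The noise density at the shifted point is at least $e^{-\omega sc}\ge1-\omega sc$ times the density at $z$. Hence

$$\pi^t(h)-\pi^{t+1}(h)\le\omega sc\,\pi^t(h),$$

where $\pi^t(h)$ is the probability of $h$ under $\pi^t$. Multiply by $L^t(h)+c/2\in[0,c]$ and sum over $h$ to get

$$L^t(\pi^t)-L^t(\pi^{t+1})\le\omega sc^2=\eta\|L^t\|^2.$$

Summing over $t$ and adding the look-ahead bound proves the lemma. ∎

## B The Original Multiplier Update

Up to additive constants in the losses, Algorithm 2 of Bechavod (2024) is our Algorithm 1 with a varying multiplier:

$$\lambda^1=0,\qquad\lambda^{t+1}=\max\{0,(1-\mu^2)\lambda^t+\mu u^t\}.$$

Here $u^t=g_{\rho^t}(\pi^t)-g_{\rho^t}(\tilde\pi^t)+\epsilon/2$ for $t\in V$, and $u^t=0$ otherwise. This update uses exact values of $\pi^t$, which Algorithm 1 never needs.

The noise parameter there is $\omega=\mu/(32ks)$, and the Context-FTPL bound used there corresponds to listing each point of $Q$ $k$ times. Appendix A applies unchanged to such a list, so Lemma 3.6 holds with $\eta=\mu/8$ and with $D'=6(ks)^{3/2}\log(2|\mathcal H|)$ in place of $D$. Lemma 3.7 does not depend on the multiplier.

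**Proposition B.1.** *Let $\mu\in(0,1)$ and $B=\lceil\mu^2T\rceil$. With probability at least $1-\delta$, this algorithm satisfies*

$$
\mathrm{Regret}_T\le k\Big(\frac{\mu T}4+\frac{8D'}\mu\Big),\qquad
\sum_t\mathrm{Unfair}^t_\alpha(\pi^t)\le B+O\bigg(\frac1\epsilon\sqrt{B\Big(\frac T\mu+\frac{D'}{\mu^2}\Big)}\bigg).
$$

*Proof.* Under (2), $u^t\in[\epsilon/4,3\epsilon/4]$ for $t\in V$. Hence

$$\lambda^t=\mu\sum_{\tau<t}(1-\mu^2)^{t-1-\tau}u^\tau\le\frac{3\epsilon}{4\mu},$$

and so $2\eta\lambda^t\le3\epsilon/16$. The derivation of (3), with $\lambda^t$ in round $t$, now gives

$$\frac1k\mathrm{Regret}_T+\frac\epsilon{16}\sum_{t\in V}\lambda^t\le\frac{\mu T}4+\frac{8D'}\mu.$$

This proves the regret bound.

Split the rounds into $B$ intervals of length at most $\lceil\mu^{-2}\rceil$. By Cauchy–Schwarz, at least $(N^2/B-N)/2$ pairs $\tau<t$ in $V$ share an interval. Each such pair contributes at least $\mu\epsilon/(4e)$ to $\sum_{t\in V}\lambda^t$, since $(1-\mu^2)^{\mu^{-2}-1}\ge1/e$. Using $\mathrm{Regret}_T\ge-kT$, we get

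$$N^2/B-N=O\big(\epsilon^{-2}(T/\mu+D'/\mu^2)\big).$$

Solving for $N$ proves the second bound. ∎

For $T>D'$, the choice $\mu=\sqrt{D'/T}$ gives regret $O(k\sqrt{D'T})$ and $O(\epsilon^{-1}(D')^{1/4}T^{3/4})$ violations. For $T\le D'$, these bounds hold trivially. So the original update also achieves $(*)$.

**Remark B.2.** Bechavod (2024) sets $\mu=T^{-1/2}$. For that value, Proposition B.1 gives the fairness bound in $(*)$ and regret $O(s^{3/2}k^{5/2}\sqrt T\log|\mathcal H|)$. This is also the regret bound reached at the end of the original proof.

The stated factor $s^{3/4}$ does require retuning. Let $k=1$, so that nothing is ever reported, and let $\mathcal H$ consist of all $2^s$ classifiers supported on $Q$. Present each $q\in Q$ exactly $T/s$ times, with label $1$. After $i$ visits to $q$, the policy errs there with probability $\Pr[z_q>i]=\frac12e^{-\omega i}$. With $\omega=1/(32s\sqrt T)$ and $T\ge(32s^2)^2$, the regret is at least

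$$\frac s{2\omega}\big(1-e^{-\omega T/s}\big)\ge10s^2\sqrt T,$$

whereas $(*)$ requires $O(s^{7/4}\sqrt T)$.
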